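# THE BAYESIAN BOOTSTRAP IS ASYMPTOTICALLY THE POSTERIOR OF ONE PROPER PRIOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rubin's Bayesian bootstrap is known to be an exact posterior at every sample size only when the random distribution is a point mass. We construct one proper prior, with full weak support, whose posterior approaches the Bayesian bootstrap in total variation as the sample size $n$ grows, uniformly over all samples. The prior is necessarily carried by distributions with finitely many atoms. Among rates satisfying a monotonicity condition, an integral test identifies those which can be attained. An error eventually below $c/\log n$ with $c<0.983\ldots$ forces the point mass, and we find the sharp constant for every number of atoms. Finally, an exchangeable resampling plan which gives mass $O_P(1/n)$ to prior guesses can be uniformly close to a nondegenerate posterior only if its weights are asymptotically Rubin's.

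*Key words and phrases:* Bayesian bootstrap, Haldane prior, exchangeable weights, species sampling, total variation.

## 1. Introduction

The Bayesian bootstrap of Rubin (1981) is used as if it were the posterior distribution of an unknown distribution $F$. Muliere and Secchi (1996) asked whether some prior really produces it, and put the same question for the bootstrap of Efron (1979). They proved that exact agreement at every sample size forces $F$ to be a point mass, so that all observations coincide. The Dirichlet process of Ferguson (1973) collapses to just such a prior when its total mass tends to zero (Sethuraman and Tiwari (1982)). Hjort (1991) accordingly calls Rubin's method the degenerate-prior bootstrap; see Fong *et al.* (2023) and Dreassi *et al.* (2026) for recent discussions of its status.

Three kinds of positive results are available. Dirichlet posteriors and the bootstraps have the same Gaussian limits (Lo (1987), Hjort (1991), Ray and van der Vaart (2021)), with a second order refinement for the mean due to Weng (1989). At a fixed sample size, a formal posterior may be approached along a sequence of proper priors (Heath and Sudderth (1989), Gasparini (1995), Bioche and Druilhet (2016)). Lastly, bootstrap estimators are stepwise Bayes, a different prior being used for each number of distinct observations (Meeden *et al.* (1985)). None of these gives one prior whose whole posterior is close to the bootstrap. Indeed, a Dirichlet posterior with continuous base measure and the Bayesian bootstrap are mutually singular at every sample size.

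We show that such a prior exists. It is built in Section 2, where we also prove that it can incorporate, to any given accuracy, arbitrary exchangeable opinions about finitely many observations. Section 3 determines how fast the approximation can be, and contains a sharp quantitative form of the theorem of Muliere and Secchi. In Section 4 we show that, among exchangeable plans which give mass $O_P(1/n)$ to prior guesses, uniform closeness to a nondegenerate posterior singles out Rubin's weights asymptotically. Some consequences close the paper.

We use the following notation. Given $F$, whose law is the prior $\Pi$, the real random variables $X_1,X_2,\ldots$ are i.i.d. with distribution $F$. For a sample $x=(x_1,\ldots,x_n)$, the Bayesian bootstrap $\mathcal R_x$ is the law of $\sum_iD_i\delta_{x_i}$, where $(D_1,\ldots,D_n)$ is Dirichlet$(1,\ldots,1)$. With $\|P-Q\|=\sup_A|P(A)-Q(A)|$, put

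$$\Delta_n=\Delta_n(\Pi)=\operatorname*{ess\,sup}_x\|\Pi(\cdot\mid x)-\mathcal R_x\|,$$

where the essential supremum refers to the marginal law of $(X_1,\ldots,X_n)$. A prior is *rich* if, for every $j$, it gives positive probability to distributions with more than $j$ support points. Every prior with full weak support is rich. We write $\Gamma_a$ for a Gamma$(a,1)$ variable, with $\Gamma_0=0$.

## 2. A proper prior for the Bayesian bootstrap

Call $\varepsilon:[1,\infty)\to(0,1]$ a *regular rate* if it is nonincreasing, tends to zero, and $\sqrt t\,\varepsilon(t)$ is nondecreasing. The relevant condition is

$$\lim_{t\to\infty}\frac{I(t)}{\log\log t}=\infty,\qquad\text{where}\quad I(t)=\int_1^t\frac{\varepsilon(s)}s\,ds. \tag{2.1}$$

It holds for rates of order $(\log t)^{-1/2}$ or $\log\log\log t/\log t$, and fails for rates of order $1/\log t$.

**THEOREM 2.1.** *Let $\varepsilon$ be a regular rate satisfying (2.1), let $\eta_1,\eta_2,\ldots$ be positive numbers, and let $F_0$ be a distribution with infinite support. There is a proper prior $\Pi$ whose posterior, in the version (2.2) below, satisfies*

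$$\|\Pi(\cdot\mid x)-\mathcal R_x\|\le\min\{\varepsilon(n),\eta_k\}$$

*for every $n\ge1$ and every sample $x$ of size $n$ with $k$ distinct values. The weak support of $\Pi$ consists of all distributions on the support of $F_0$. If $F_0$ is continuous, it is the prior mean.*

We mix tempered Haldane priors over the number of atoms. Priors with a random finite number of atoms are familiar (see Gnedin (2010)). Giving each number of atoms precedence over the next is the idea of the stepwise Bayes argument, and logarithmic tempering is used in Bayesian robustness (Desgagné (2015)). The task is to make one choice work for all sample sizes and all patterns of ties.

Let $\mathbb S_r$ be the set of probability vectors with $r$ positive coordinates. Let $\mu_r$ be symmetric measures on $\mathbb S_r$ whose total masses have a finite positive sum. Define $\Pi$ as the normalized image, under $(w,z)\mapsto\sum_iw_i\delta_{z_i}$, of

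$$\sum_{r\ge1}\frac1{r!}\,1\{z_1,\ldots,z_r\text{ distinct}\}\,\mu_r(dw)\,F_0^r(dz).$$

Suppose that $x$ has distinct values $z_1,\ldots,z_k$ with multiplicities $c=(c_1,\ldots,c_k)$, and that $\mu_k\ne0$. For $h\ge0$, let $Q_h$ be the image under the same map of

$$\frac1{h!}\,1\{z_1,\ldots,z_{k+h}\text{ distinct}\}\prod_{i\le k}w_i^{c_i}\;\mu_{k+h}(dw)\,F_0(dz_{k+1})\cdots F_0(dz_{k+h}),$$

and let $|Q_h|$ be its mass. The observed values can be assigned to $k+h$ atoms in $(k+h)!/h!$ ways. Hence, on a given pattern of ties, the joint law of $(z_1,\ldots,z_k)$ and $F$ is proportional to $F_0^k(dz)\sum_hQ_h(dF)$. A version of the posterior, defined at each such sample, is therefore

$$\Pi(\cdot\mid x)=\sum_{h\ge0}Q_h\Big/\sum_{h\ge0}|Q_h|. \tag{2.2}$$

Let $H_r(dw)=\prod_{i\le r}w_i^{-1}\,dw_1\cdots dw_{r-1}$ be Haldane's measure, $H_1$ being a unit mass. In the coordinates $\log(w_i/w_1)$, $2\le i\le r$, it is Lebesgue measure. We take $\mu_r=a_rg_rH_r$, with constants $a_r$ and positive symmetric functions $g_r$.

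Let $v$ be Dirichlet$(c)$, with normalizing constant $B(c)$. Under $\mathcal R_x$ the masses of $z_1,\ldots,z_k$ are distributed as $v$, so

$$\|\Pi(\cdot\mid x)-\mathcal R_x\|\le\frac12E\left|\frac{g_k(v)}{Eg_k(v)}-1\right|+\sum_{h\ge1}\frac{|Q_h|}{|Q_0|}. \tag{2.3}$$

Write a point of $\mathbb S_{k+h}$ as $w=(v,e^{u_1},\ldots,e^{u_h})/(1+\sum_le^{u_l})$. Then $H_{k+h}(dw)=H_k(dv)\,du$, and

$$|Q_0|=a_kB(c)\,Eg_k(v),\qquad |Q_h|\le a_{k+h}B(c)\,E\int_{\mathbb R^h}\Big(1+\sum_le^{u_l}\Big)^{-n}g_{k+h}(w)\,du. \tag{2.4}$$

We may assume that $\eta_k\le1$ and that $\eta_k$ is nonincreasing. Choose a nondecreasing sequence $L_r\ge1$ with $\varepsilon(L_r)\le\eta_r$, and set

$$b=\frac1{25},\qquad b_r=b(1-2^{-r}),\qquad g_r(w)=\exp\Big\{-b_r\,I\Big(L_r\vee\frac1{\min_iw_i}\Big)\Big\}.$$

**LEMMA 2.1.** *For all $k$ and all positive integers $c_1,\ldots,c_k$ with sum $n$, the variable $g=g_k(v)$ satisfies*

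$$\operatorname{Var}g\le\min\{\varepsilon(n),\eta_k\}^2(Eg)^2,\qquad Eg\ge\frac{e^{-b_kI(n)}}{ekL_k}.$$

PROOF. The case $k=1$ is immediate. Let $k\ge2$, put $Y=1/\min_iv_i$, and suppose that $c_1=m$ is the smallest multiplicity. Write $v_i=e^{y_i}/\sum_le^{y_l}$, where the $y_i$ are independent and distributed as $\log\Gamma_{c_i}$.

A log-concave law on the line with variance $\sigma^2$ satisfies $\operatorname{Var}f\le12\sigma^2E(f')^2$ for Lipschitz $f$ (Bobkov (1999)). The law of $y_i$ is log-concave, with variance $\sum_{l\ge0}(c_i+l)^{-2}\le2/m$. By tensorization,

$$\operatorname{Var}f(y)\le\frac{24}mE|\nabla f|^2.$$

Almost everywhere, $\nabla\log Y$ is $v$ minus a coordinate vector, so its squared length is at most 2. With $\vartheta=\varepsilon(Y)1\{Y>L_k\}$ we obtain

$$\operatorname{Var}(g^p)\le\frac{48p^2b^2}m\,E[g^{2p}\vartheta^2],\qquad p=1,2. \tag{2.5}$$

Since $\vartheta\le1$ and $192b^2\le1/2$, this gives $Eg^4\le2(Eg^2)^2\le8(Eg)^4$.

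Now $\vartheta\le\eta_k$, and regularity of the rate gives

$$\vartheta^2\le\varepsilon(n)^2\max(1,n/Y)\le\varepsilon(n)^2(1+nv_1).$$

As $E(nv_1)^2\le m(m+1)$, we have $(E\vartheta^4)^{1/2}\le3m\min\{\varepsilon(n),\eta_k\}^2$. The first assertion follows from (2.5) with $p=1$ and the Cauchy–Schwarz inequality, because $144\sqrt8\,b^2<1$.

Each $v_i$ is stochastically at least as large as a Beta$(1,n-1)$ variable. Thus $P(Y>nt)\le k/t$, and $E\log^+(Y/n)\le1+\log k$. Moreover,

$$I(L_k\vee Y)\le I(n)+\log L_k+\log^+(Y/n).$$

Jensen's inequality gives the second assertion. □

PROOF OF THEOREM 2.1. Let $\gamma_r=b2^{-r-1}$, so that $b_r=b_{r-1}+2\gamma_r$, and let

$$M_r=1\vee\max_{1\le h\le r}\int_{\mathbb R^h}\exp\{-\gamma_rI(e^{|u|_\infty})\}\,du.$$

These numbers are finite by (2.1). Since $I(\infty)=\infty$ and $\varepsilon$ is nonincreasing,

$$e^{-\gamma_rI(n)}=\int_n^\infty\gamma_r\varepsilon(t)e^{-\gamma_rI(t)}\frac{dt}t\le M_r\,\varepsilon(n). \tag{2.6}$$

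Define

$$a_1=1,\qquad a_r=a_{r-1}\frac{2^{-r-1}\eta_r}{erL_rM_r^2}\quad(r\ge2).$$

Because $|\log(w_i/w_1)|\le\log(1/\min_lw_l)$, we have $\int g_r\,dH_r\le M_r$. So the prior is proper. Its support and mean are as stated, by construction.

Fix $h\ge1$ and put $r=k+h$. In (2.4), write $\tau=|u|_\infty$. Each $u_l$ is the logarithm of a ratio of two numbers in $[\min_iw_i,1]$, whence $g_r(w)\le e^{-b_rI(e^\tau)}$. Also, since $\varepsilon\le1$,

$$\Big(1+\sum_le^{u_l}\Big)^n\ge\max(1,ne^{-\tau})\ge\exp\{\beta[I(n)-I(e^\tau)]\},\qquad0\le\beta\le1.$$

Take $\beta=b_r-\gamma_r$, which is at least $b_k+\gamma_r$. The integrand in (2.4) is then at most

$$e^{-b_kI(n)}\,e^{-\gamma_rI(n)}\,e^{-\gamma_rI(e^\tau)}.$$

Integrating, and using (2.6) and Lemma 2.1, we find

$$\frac{|Q_h|}{|Q_0|}\le\frac{a_r}{a_k}\,ekL_kM_r^2\,\varepsilon(n)\le2^{-r-1}\eta_k\,\varepsilon(n).$$

The sum in (2.3) is thus at most $\eta_k\varepsilon(n)/4$. By Lemma 2.1 the other term is at most $\frac12\min\{\varepsilon(n),\eta_k\}$. □

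*Remark 2.1.* The result does not rest on a convenient choice of the posterior on null sets. Every pattern of ties has positive probability. If $F_0$ charges every integer, so does every sample of integers, and (2.2) is the elementary Bayes formula.

*Remark 2.2.* Condition (2.1) is unchanged when $\varepsilon$ is multiplied by a small constant. Hence, for every $\zeta>0$, some prior with full weak support has $\sup_n\Delta_n\le\zeta$, although $\zeta=0$ forces a point mass.

A small value of $\Delta_1$ does require most of the prior mass to lie on point masses. If closeness is wanted only for large $n$, opinions about the early observations can be chosen freely.

**THEOREM 2.2.** *Let $\varepsilon$ be a regular rate satisfying (2.1). Given a prior $\Pi_0$, an integer $N$ and $\zeta>0$, there is a prior $\Pi$ with full weak support such that $\Delta_n(\Pi)=O(\varepsilon(n))$ and the laws of $(X_1,\ldots,X_N)$ under $\Pi$ and $\Pi_0$ are within $\zeta$ in total variation.*

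PROOF. Let $\Pi^*$ be given by Theorem 2.1 for an $F_0$ whose support is the set of positive integers. Write its realizations as $p=(p_1,p_2,\ldots)$. Choose $M$ and $\alpha>0$ with $(N+1)\alpha+N^2/M\le\zeta$, and put

$$d(p)=\sum_{i\le M}|p_i-1/M|,\qquad\psi(p)=\kappa+(\alpha-d(p))^+.$$

Since $\Pi^*(d<\alpha)>0$, for small $\kappa>0$ the prior $\Pi'\propto\psi\,\Pi^*$ satisfies $\Pi'(d\ge\alpha)\le\alpha$.

The posterior of $\Pi'$ is that of $\Pi^*$ reweighted by $\psi$. As $\psi$ is bounded away from zero and infinity, this is within $O(\varepsilon(n))$ of $\mathcal R_x$ reweighted by $\psi$. Under $\mathcal R_x$,

$$E|\psi(p)-\psi(Ep)|\le\sum_{i\le M}E|p_i-Ep_i|\le M/\sqrt n=O(\varepsilon(n)).$$

Therefore $\Delta_n(\Pi')=O(\varepsilon(n))$.

Let $(Z_1,\ldots,Z_M)$ have the law of the first $M$ observations under $\Pi_0$, and let $Z_{M+1},Z_{M+2},\ldots$ be further independent standard normal variables. Independently, draw $p$ from $\Pi'$ and then i.i.d. indices $J_l$ from $p$. Let $\Pi$ be the law of $F=\sum_ip_i\delta_{Z_i}$, and put $X_l=Z_{J_l}$. The normal labels give $\Pi$ full weak support.

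The map $i\mapsto Z_i$ carries $\mathcal R_J$ to $\mathcal R_X$. So the law of $F$ given $Z$ and $J_1,\ldots,J_n$ is within $\Delta_n(\Pi')$ of $\mathcal R_X$. Averaging gives $\Delta_n(\Pi)\le\Delta_n(\Pi')$.

Finally, $J_1,\ldots,J_N$ are distinct elements of $\{1,\ldots,M\}$ with probability at least $1-\alpha-N\alpha-N^2/M$. Conditionally on this event, exchangeability shows that $(X_1,\ldots,X_N)$ has the same law as under $\Pi_0$. □

## 3. The best rate of approximation

The slow rate in Theorem 2.1 cannot be improved by choosing another prior. To state this precisely, put

$$d_j=E|\log\Gamma_j-E\log\Gamma_j|,\qquad\lambda_j=j\,d_j.$$

Then $\lambda_1=0.983\ldots$, and $\lambda_j\sim\sqrt{2j/\pi}$ by the central limit theorem.

**THEOREM 3.1.** *Let $\varepsilon$ be a regular rate. A rich prior with $\Delta_n=O(\varepsilon(n))$ exists if and only if (2.1) holds.*

**THEOREM 3.2.** *For $j\ge1$, let $\mathcal P_j$ be the class of priors under which $F$ has more than $j$ support points with positive probability. Then*

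$$\inf_{\Pi\in\mathcal P_j}\ \limsup_{n\to\infty}\ \Delta_n(\Pi)\log n=\lambda_j.$$

*In particular, $\limsup\Delta_n\log n<\lambda_1$ implies that $F$ is almost surely a point mass, and $\Delta_n=O(1/\log n)$ implies that its number of support points is bounded.*

We shall use the fact that $d_j$ is nonincreasing and $\lambda_j$ is nondecreasing. To see this, recall that $-\log\Gamma_j$ is infinitely divisible, without Gaussian part, with Lévy density $e^{-jy}/[y(1-e^{-y})]$ on $y>0$. This density decreases with $j$. The Lévy density of $-j\log\Gamma_j$ is $e^{-y}/[y(1-e^{-y/j})]$, which increases with $j$. Adding an independent centered variable cannot reduce a mean absolute deviation, and both claims follow.

Let $A_l$ be the event that $F\{X_1,\ldots,X_l\}=1$. It is certain under the bootstrap, so

$$P(A_l^c\mid X_1,\ldots,X_l)\le\Delta_l. \tag{3.1}$$

Thus $\Delta_n\to0$ implies that $F$ almost surely has finite support.

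The lower bounds come from the times at which new values appear. Let $\mathcal N_l$ be the set of $t\le l$ such that $X_t\notin\{X_1,\ldots,X_{t-1}\}$. The next lemma limits the loss of probability caused by postponing $i$ such times together.

**LEMMA 3.1.** *Suppose $\Delta_n\to0$, and fix $i\ge1$ and $\theta>2/d_i$. There are $c>0$ and $n_0$ with the following property. Let $n_0\le m\le n$ and $1\in T\subset\{1,\ldots,m-i\}$, and put $E_l=\{\mathcal N_l=T\cup\{l-i+1,\ldots,l\}\}$ for $l\ge m$. Then*

$$n^iP(E_n)\ge c\,m^iP(E_m)\exp\Big\{-\theta\sum_{l=m}^{n-1}\frac{\Delta_l}l\Big\}.$$

PROOF. We may assume that $P(E_m)>0$ and $\Delta_m<1$. On $E_l\cap A_l$ the mass $s=F\{X_{l-i+1},\ldots,X_l\}$ lies almost surely in $(0,1)$. We identify it with $u=\log(s/(1-s))$. Let $\nu_l$ be the subprobability distribution of $u$ on this event.

Given $F$, a sample in $E_l\cap A_l$ arises in exactly one way from a sample in $E_m\cap A_m$, by inserting $l-m$ repetitions of earlier values before the last $i$ terms. Each insertion has total probability $1-s$. Hence

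$$\nu_l(du)=s^i(1-s)^{l-i}\rho(du)$$

for a locally finite measure $\rho$ which does not depend on $l$. By (3.1), $\rho\ne0$.

For any sample in $E_l$, the bootstrap makes $s$ a Beta$(i,l-i)$ variable. The corresponding density of $u$ is $p_l(u)=s^i(1-s)^{l-i}/B(i,l-i)$. Put $Z_l=P(E_l)/B(i,l-i)$, and let $\varphi$ be continuous with compact support. Compare the posterior and bootstrap expectations of $1_{A_l}\varphi(u)/p_l(u)$, and average over $E_l$. This gives

$$\left|\frac1{Z_l}\int\varphi\,d\rho-\int\varphi\,du\right|\le\Delta_l\operatorname{osc}(\varphi/p_l), \tag{3.2}$$

where osc denotes supremum minus infimum.

As $l\to\infty$, $p_l(y-\log l)$ converges locally uniformly to the positive density $p(y)$ of $Y=\log\Gamma_i$. Choose a continuous function $\chi$ with compact support such that

$$\operatorname{osc}\chi\le1,\qquad E\chi(Y)=0,\qquad-E[Y\chi(Y)]>1/\theta.$$

This is possible by approximating $1\{y<EY\}-P(Y<EY)$, for which the last quantity equals $d_i/2$. The function $f(y)=\int_{-\infty}^y\chi p$ has compact support, and $\int f=-E[Y\chi(Y)]>1/\theta$.

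Put $J_l=\int f(u+\log l)\,\rho(du)$. Apply (3.2) to $f(u+\log l)$, and then to $f(u+\log(l+1))-f(u+\log l)$. The latter has integral zero, and $l[f(y+\log(1+1/l))-f(y)]$ converges uniformly to $\chi p$. We obtain

$$\frac{J_l}{Z_l}=\int f+o(1),\qquad\frac{|J_{l+1}-J_l|}{Z_l}\le(1+o(1))\frac{\Delta_l}l,$$

with error terms uniform in $m$ and $T$. So, if $n_0$ is large enough, $J_{l+1}\ge J_le^{-\theta\Delta_l/l}>0$ for all $l\ge m$. Multiply these inequalities and use $1/B(i,l-i)\sim l^i/(i-1)!$. □

Let $\tau_r$ be the time at which the $(r+1)$th distinct value appears, and let $\sigma_N=\sum_{l\le N}\Delta_l/l$.

**LEMMA 3.2.** *Let $\Pi\in\mathcal P_j$, $\Delta_n\to0$ and $\theta>2/d_j$. There are $c>0$ and $n_0$ such that, whenever $n_0\le t_1<\cdots<t_j\le N$,*

$$P(\tau_1=t_1,\ldots,\tau_j=t_j)\ge\frac{c\,e^{-\theta\sigma_N}}{t_1\cdots t_j}. \tag{3.3}$$

PROOF. Since $d_i\ge d_j$ for $i\le j$, we can choose $c$ and $n_0>j$ which serve in Lemma 3.1 for all $i\le j$. Put $l_0=n_0$ and $l_r=t_r+j-r$, so that $l_0\le l_1\le\cdots\le l_j=t_j$. Define

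$$q_0=P(\mathcal N_{l_0}=\{1\}\cup\{l_0-j+1,\ldots,l_0\}),$$

$$q_r=P(\mathcal N_{l_r}=\{1,t_1,\ldots,t_{r-1}\}\cup\{t_r,\ldots,l_r\}),\qquad 1\le r\le j.$$

We have $q_0>0$, because with positive probability $F$ is discrete with more than $j$ atoms.

Apply Lemma 3.1 with $i=j-r+1$, $T=\{1,t_1,\ldots,t_{r-1}\}$, $m=l_{r-1}$ and $n=l_r$. The two probabilities in that lemma are $q_{r-1}$ and $q_r$. Multiplying over $r$ gives

$$q_j\ge c^jq_0\,e^{-\theta\sigma_N}\prod_{r=1}^j\Big(\frac{l_{r-1}}{l_r}\Big)^{j-r+1}=\frac{c^jq_0\,l_0^j\,e^{-\theta\sigma_N}}{l_1\cdots l_j}.$$

Here $q_j$ is the left side of (3.3), and $l_r\le2t_r$. □

PROOF OF THEOREM 3.1.

*Sufficiency.* This is contained in Theorem 2.1.

*Necessity.* Sum (3.3) over all $n_0\le t_1<\cdots<t_j\le N$. The events are disjoint, and the sum of $1/(t_1\cdots t_j)$ is asymptotic to $(\log N)^j/j!$. Hence $\theta\sigma_N\ge j\log\log N-O(1)$. Letting $\theta\downarrow2/d_j$ yields

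$$\liminf_{N\to\infty}\frac{\sigma_N}{\log\log N}\ge\frac{\lambda_j}2.$$

For a rich prior this holds for every $j$, so the ratio tends to infinity. Since $\sigma_N=O(1+I(N))$, condition (2.1) follows. □

PROOF OF THEOREM 3.2.

*Lower bound.* Let $\Pi\in\mathcal P_j$, and suppose that $\Delta_n\le\lambda/\log n$ for large $n$. On $A_l$, almost surely no new value appears after time $l$. Applying (3.1) at time $M$ and then at $\tau_1,\ldots,\tau_{j-1}$, we get for large $M$

$$P(\tau_1>M,\ \tau_j<\infty)\le(\lambda/\log M)^j.$$

On the other hand, $\sigma_{M^2}\le\lambda\log\log M+O(1)$. Summing (3.3) over $M<t_1<\cdots<t_j\le M^2$ bounds the same probability below by a positive multiple of $(\log M)^{j-\theta\lambda}$. Thus $\theta\lambda\ge2j$ for every $\theta>2/d_j$, that is, $\lambda\ge\lambda_j$.

*Upper bound.* For $w\in\mathbb S_k$, let $T_l(w)$ be the sum of its $l$ smallest coordinates, and put $U_l=\log(e/T_l)\ge1$. Use the construction of Section 2 with a continuous $F_0$, with $\mu_k=0$ for $k>j+1$, and otherwise with

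$$a_k=a^k,\qquad g_k=\prod_{i=1}^k\Big(\max_{i\le l\le k}2^lU_l\Big)^{-2},$$

where $0<a<1$. Constants below may depend on $j$, but not on $a$ or the sample.

Up to constant factors, $g_k(w)$ equals $\prod_i\log^{-2}(e/w_i)$. This is $H_k$-integrable, as one sees by taking logarithmic ratios to the largest coordinate. So the prior is proper and belongs to $\mathcal P_j$.

In (2.4) we have $g_{k+h}(w)\le Cg_k(v)\prod_l(1+u_l^-)^{-2}$, where $u^-=\max(-u,0)$. Therefore, for $h\ge1$ and large $n$,

$$\frac{|Q_h|}{|Q_0|}\le Ca^h\left(\int_{\mathbb R}\frac{(1+e^u)^{-n/h}}{(1+u^-)^2}\,du\right)^h\le\frac{C'a}{\log n}.$$

The last bound follows by splitting the integral at $u=-\frac12\log n$. Since $a$ is arbitrary, by (2.3) it remains to prove that

$$\limsup_{n\to\infty}\ \frac{\log n}2\,E\left|\frac{g_k(v)}{Eg_k(v)}-1\right|\le\lambda_j \tag{3.4}$$

for fixed $k\le j+1$ and any sequence of multiplicities $c$. Passing to a subsequence and relabelling, assume that $c_1,\ldots,c_i$ are constant and the others tend to infinity, where $0\le i<k$.

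Put $\bar v=c/n$, $N_l=nT_l(\bar v)$ and $\xi_l=|U_l(v)-U_l(\bar v)|$. For each finite $p$, the $L^p$ norm of $\log(\Gamma_m/m)$ is $O(m^{-1/2})$ for $m\ge1$. Every sum of coordinates of $v$ is a ratio of two gamma variables, and $T_l$ is the minimum of the sums of $l$ coordinates. It follows that $\|\xi_l\|_p\le C_pN_l^{-1/2}$.

The ratio $U_l(v)/U_l(\bar v)$ lies between $(1+\xi_l)^{-1}$ and $1+\xi_l$. Hence its logarithm is at most $\xi_l(1+\xi_l)/U_l(\bar v)$ in absolute value. As $U_l(\bar v)=\log(en/N_l)\ge\log n/\log(eN_l)$,

$$\left\|\log\frac{U_l(v)}{U_l(\bar v)}\right\|_p\le\frac{C_p\log(eN_l)}{\sqrt{N_l}\,\log n}. \tag{3.5}$$

This is $O(1/\log n)$ for every $l$, and $o(1/\log n)$ for $l>i$.

Let $R=\log(g_k(v)/g_k(\bar v))$. Then $\|R\|_p=O(1/\log n)$, and $e^{|R|}\le(1+\max_l\xi_l)^{2k}$ has bounded moments. Expanding the exponential gives

$$E\left|\frac{g_k(v)}{Eg_k(v)}-1\right|=E|R-ER|+O(\log^{-2}n).$$

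If $i=0$, (3.4) follows from (3.5).

Let $i\ge1$. Then $\log(nT_i(v))$ converges in law to $Y=\log\Gamma_m$, where $m=c_1+\cdots+c_i\ge i$. Also $U_l(v)=\log n+O_P(1)$ for $l\le i$, and likewise at $\bar v$. Because of the factors $2^l$, with probability tending to one no index $l<i$ attains any of the maxima defining $g_k$. By (3.5), replacing $U_l(v)$ by $U_l(\bar v)$ for $l>i$ changes $R$ by $o_P(1/\log n)$. The remaining variable $U_i(v)$ occurs in $i$ factors. Consequently

$$R\log n=\phi_n(\log(nT_i(v)))+o_P(1),$$

where $\phi_n$ is nonrandom, vanishes at $\log m$, and on bounded intervals is nondecreasing with Lipschitz constant at most $2i+o(1)$.

Along a further subsequence, $\phi_n$ converges locally uniformly to a nondecreasing $2i$-Lipschitz function $\phi$. By uniform integrability, the expression in (3.4) tends to $\frac12E|\phi(Y)-E\phi(Y)|$. Let $A=\{\phi(Y)>E\phi(Y)\}$. Both $1_A$ and $2iY-\phi(Y)$ are nondecreasing functions of $Y$, so their covariance is nonnegative. Hence

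$$\tfrac12E|\phi(Y)-E\phi(Y)|=\operatorname{Cov}(\phi(Y),1_A)\le2i\operatorname{Cov}(Y,1_A)\le i\,d_m\le\lambda_i\le\lambda_j.$$

This proves (3.4). □

## 4. Other resampling plans

Many exchangeable weighting schemes share the Gaussian limit of the bootstrap (Præstgaard and Wellner (1993)). We now ask which of them are approximately posteriors. Total variation would reject schemes with lattice weights too easily, so we compare only the distribution functions of $F(B)$ for one Borel set $B$. We also let the prior depend on $n$.

A *resampling plan* of size $n$ reports the conditional law, given the data, of

$$F^*=\sum_{i=1}^nW_i\delta_{X_i}+G.$$

Here the $W_i$ are nonnegative, $G$ is a random measure representing prior guesses, and $\sum_iW_i+G(\mathbb R)=1$. The pair $(W,G)$ is independent of the data, and its law is invariant under permutations of the $W_i$. For Efron's and Rubin's plans, $G=0$.

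The next theorem is related to the characterization of the Dirichlet process by Regazzini (1978) and Lo (1991). Their exact identity for predictive probabilities is replaced by approximate agreement of distributions. The index $n$ may run through any subsequence.

**THEOREM 4.1.** *Consider resampling plans for which $nG(\mathbb R)$ is bounded in probability, and fix a Borel set $B$. Suppose there are priors $\Pi_n$ with $\Pi_n(0<F(B)<1)>0$ such that*

$$\omega_n=\operatorname*{ess\,sup}_x\ \sup_t\big|\Pi_n(F(B)\le t\mid x)-P(F^*(B)\le t\mid x)\big|\longrightarrow0.$$

*Then the weights can be coupled with Rubin's weights so that*

$$n\sum_{i=1}^n(W_i-D_i)^2\longrightarrow0\quad\text{in probability}. \tag{4.1}$$

*In particular, $nW_1$ converges in law to a standard exponential variable. Moreover, every limit in law of $nG(B)$ along a subsequence is $\Gamma_a$ for some $a\ge0$.*

Since $n\sum_i(D_i-1/n)^2\to1$ in probability, the discrepancy in (4.1) is negligible compared with the randomness of the weights themselves. We need an elementary lemma.

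**LEMMA 4.1.** *Let $P_n\Rightarrow P$ and $P_n'\Rightarrow P'$ be probability measures on $\mathbb R$ or $[0,\infty)$, with $P_n'\propto r_nP_n$. Suppose that $r_n\ge0$ converges locally uniformly to a continuous $r$ with $\int r\,dP>0$. Then $\int r\,dP<\infty$ and $P'\propto rP$.*

PROOF. For continuous $f,g$ with compact support, $P_n'(f)P_n(gr_n)=P_n'(g)P_n(fr_n)$. Pass to the limit and fix $g\ge0$ with $P'(g)>0$. This shows that $rP$ is a finite multiple of $P'$, and the multiple is positive by assumption. □

PROOF OF THEOREM 4.1. Put $S_j=G(B)+W_1+\cdots+W_j$. For $1\le j<n$, the event that exactly $j$ observations fall in $B$ has positive probability under $\Pi_n$. Let $\Lambda_j$ be the law of $F(B)$ given this event. By averaging, the distribution functions of $\Lambda_j$ and $S_j$ differ by at most $\omega_n$. Bayes' theorem gives

$$\Lambda_{j'}(ds)\propto\Big(\frac s{1-s}\Big)^{j'-j}\Lambda_j(ds),\qquad1\le j,j'<n. \tag{4.2}$$

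Let $\Xi_n$ be the empirical distribution of $nW_1,\ldots,nW_n$, let $V_n$ be its variance, and let $\bar W$ be the average weight. Put $Y_{n,j}=\sqrt n\sum_{i\le j}(W_i-\bar W)$. Let $\mathcal S$ be the $\sigma$-field generated by $G$ and $\Xi_n$. Given $\mathcal S$, the weights are in uniformly random order, so

$$E[Y_{n,j}\mid\mathcal S]=0,\qquad E[Y_{n,j}^2\mid\mathcal S]=\frac{j(n-j)}{n(n-1)}V_n,\qquad E[Y_{n,j}^4\mid\mathcal S]\le4V_n^2. \tag{4.3}$$

For the last bound we use the fact that a convex function of a sample sum has no larger expectation without replacement than with replacement (Hoeffding (1963), Theorem 4).

*Step 1: $V_n$ is bounded in probability.* Take $j=\lfloor n/2-\sqrt n\rfloor$. For $0<y<1/2$, (4.2) implies

$$\Lambda_j(s\ge\tfrac12+y)\,\Lambda_{n-j}(s\le\tfrac12-y)\le\Big(\frac{1-2y}{1+2y}\Big)^{2(n-2j)}\le e^{-16y\sqrt n}.$$

Each of $S_j$ and $1-S_{n-j}$ is at least a sum of $j$ specified weights. Hence, for fixed $M$ and large $n$,

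$$P(W_1+\cdots+W_j\ge\tfrac12+M/\sqrt n)\le e^{-8M}+\omega_n.$$

Since $\sqrt n(j\bar W-1/2)\to-1$ in probability, $Y_{n,j}$ is bounded above in probability.

By (4.3) and Hölder's inequality, $E[Y_{n,j}^+\mid\mathcal S]$ is at least a fixed positive multiple of $\sqrt{V_n}$. The Paley–Zygmund inequality then gives $P(Y_{n,j}\ge c\sqrt{V_n}\mid\mathcal S)\ge c$ for large $n$, with an absolute constant $c>0$. The claim follows.

*Step 2: the weights are asymptotically exponential.* Every subsequence has a further subsequence along which

$$(nG(B),\ \Xi_n,\ V_n,\ Y_{n,\lfloor n/2\rfloor})\Rightarrow(R,\Xi,V,Y).$$

By Step 1, the random distribution $\Xi$ has mean one and variance at most $V$, almost surely. For fixed $j\ge1$,

$$nS_j\Rightarrow\Sigma_j=R+\xi_1+\cdots+\xi_j,$$

where the $\xi_i$ are i.i.d. from $\Xi$ given $(R,\Xi)$.

By (4.2) and Lemma 4.1 with $r(y)=y$, the law of $\Sigma_{j+1}$ is the size-biased law of $\Sigma_j$. In particular, $a=ER$ is finite and $E\Sigma_j=a+j$. For integers $h\ge1$,

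$$E\Sigma_j^h=(a+j)E\Sigma_{j+1}^{h-1}=(a+j)(a+j+1)\cdots(a+j+h-1).$$

These moments determine the law of $\Gamma_{a+j}$. If $\hat\Xi$ is the Laplace transform of $\Xi$, we therefore have $E[e^{-tR}\hat\Xi(t)^j]=(1+t)^{-a-j}$ for $t>0$. The cases $j=1,2,3$ give

$$E\Big[e^{-tR}\,\hat\Xi(t)\Big(\hat\Xi(t)-\frac1{1+t}\Big)^2\Big]=0.$$

So $\Xi$ is almost surely the standard exponential law, and $R$ is distributed as $\Gamma_a$. In particular, $V\ge1$ almost surely.

*Step 3: $V=1$.* For real $h$, let $j(h)=\lfloor n/2\rfloor+\lfloor h\sqrt n\rfloor$. By (4.3), exchangeability and Step 1,

$$\sqrt n\,(S_{j(h)}-1/2)\Rightarrow Y+h.$$

At $s=1/2+y/\sqrt n$, the factor in (4.2) which leads from $j(0)$ to $j(h)$ converges locally uniformly to $e^{4hy}$. By Lemma 4.1, $K(t)=\log Ee^{tY}$ is finite for all $t$, and the law of $Y+h$ is that of $Y$ reweighted by $e^{4hy}$. Taking means gives $K'(4h)=EY+h$, so $\operatorname{Var}Y=1/4$.

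The fourth moment bound in (4.3) lets us pass to the limit in the first two identities, after multiplying them by a compactly supported continuous function of $V_n$. This gives $E[Y\mid V]=0$ and $E[Y^2\mid V]=V/4$. Thus $EV=1$, and $V=1$ almost surely.

We have shown that, in probability, $\Xi_n$ converges to the standard exponential law together with its second moment. It therefore converges in the quadratic Wasserstein distance. The same is true of the empirical distribution of $nD_1,\ldots,nD_n$. Sort both weight vectors and apply a common independent uniform permutation. Under this coupling, the left side of (4.1) is the squared Wasserstein distance between the two empirical distributions. □

The hypothesis of Theorem 4.1 covers samples with ties, and this is essential.

**PROPOSITION 4.1.** *For each $n$, consider a resampling plan with $G=0$ and strictly positive weights, and let $\eta_n>0$. There is a rich prior whose posterior (2.2) is within $\eta_n$ of the plan in total variation at every sample of $n$ distinct values, for every $n$.*

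PROOF. Assume that $\eta_n\le1$ is nonincreasing, and take $F_0$ continuous. Let $\nu_r$ be the law of the weights for size $r$, and choose $L_r\ge1$ with $\nu_r(\min_iw_i<1/L_r)\le\eta_r/2$. In the construction leading to (2.2), take

$$\mu_r(dw)=a_r\,1\{\min_iw_i\ge1/L_r\}\prod_iw_i^{-1}\,\nu_r(dw),\qquad a_1=1,\quad a_r=a_{r-1}2^{-r-1}\eta_rL_r^{-r}.$$

At a sample of $n$ distinct values, $Q_0/|Q_0|$ is the plan conditioned on an event of probability at least $1-\eta_n/2$. Also $|Q_0|\ge a_n/2$, while $\sum_{h\ge1}|Q_h|\le\sum_{r>n}a_rL_r^r\le a_n\eta_n/4$. □

## 5. Illustrations

*Example 5.1.* Total variation does not increase under measurable maps. So the bound of Theorem 2.1 holds for the law of every measurable functional $\phi(F,x)$, with one prior and with no condition on smoothness or dimension. This covers means and quantiles. It also covers the weighted likelihood bootstrap of Newton and Raftery (1994) with uniform Dirichlet weights, in any model where a maximizer is measurably selected. For data without ties the error is at most $\eta_n$, which may be prescribed to be $e^{-n^2}$.

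*Example 5.2.* Sampling future observations from $F\sim\mathcal R_x$ gives the Pólya urn which initially contains the $n$ observations. Under the prior of Theorem 2.1, the conditional law of the whole sequence $X_{n+1},X_{n+2},\ldots$ is within $\min\{\varepsilon(n),\eta_k\}$ of this urn. The same bound therefore holds for the finite population bootstrap of Lo (1988), whatever the size of the population.

*Example 5.3.* For Efron's plan, $nW_1$ has a Poisson limit. By Theorem 4.1, there is a constant $c>0$ such that, for all large $n$, every prior with $\Pi(0<F(B)<1)>0$ has $\omega_n\ge c$. Yet if the zero weights are replaced by arbitrarily small positive ones, Proposition 4.1 makes the plan as close to a posterior as desired on samples without ties.

The plan of Muliere and Secchi (1996) draws $m$ points from a mixture of the prior guess, with fixed weight $\alpha$, and the empirical distribution, with weight $n$. It then gives these points symmetric Dirichlet weights. Here $EG(\mathbb R)=\alpha/(n+\alpha)$ and $P(W_1=0)=(1-1/(n+\alpha))^m$. This plan can therefore satisfy the hypothesis of Theorem 4.1 only if $m/n\to\infty$.
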